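# Orthogonal Least Squares Is Optimal for Sparse Approximation in a Gaussian Dictionary Until Exhaustive Search Takes Over

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual ratio methods judge a sparse fit by comparing it with the fit obtained on pure noise. We determine how well noise can be fitted by any algorithm of limited memory. Let the design be an $n\times p$ Gaussian matrix, and let $k=\kappa n$ columns be selected. The best subset leaves a relative residual $(p/n)^{-\kappa/(1-\kappa)+o(1)}$, while orthogonal least squares (OLS) reaches only the exponent $\log\frac1{1-\kappa}$. We consider all algorithms that sweep through the columns, with arbitrary selection rules, backtracking and unlimited computation. If memory times the number of sweeps is $n(p/n)^a$, the optimal exponent is exactly
$$\max\Big\{\log\frac1{1-\kappa},\ \frac{a\kappa}{1-\kappa}\Big\}.$$
Thus OLS is optimal even among algorithms with polynomially larger resources. Beyond a critical budget, it is optimal to search exhaustively among as many columns as fit in memory. No combination of the two improves the exponent. The lower bound uses no complexity assumption.

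## I. Introduction

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,1/n)$ entries. Let $\mathbf y\ne\mathbf 0$ be independent of $\mathbf X$, for example a noise vector of unknown law and variance. The relative residual of a support $T\subseteq[p]$ is
$$\rho(T)=\frac{\|(\mathbf I_n-\mathbf P_T)\mathbf y\|}{\|\mathbf y\|},$$
where $\mathbf P_T$ projects onto the span of the columns in $T$. After $k$ steps of a greedy pursuit, $\rho$ is the product of the residual ratios $RR(1),\dots,RR(k)$ studied by Kallummil and Kalyani [1].

To run a pursuit without knowing the sparsity or the noise level, one must know how small these ratios can be when only noise remains. In [1] this is calibrated by running the pursuit on Gaussian noise and Gaussian matrices for about $n/2$ steps. The resulting threshold belongs to the pursuit that was trained. This suggests two problems.

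**P1).** Is there a single noise curve below which no algorithm with moderate resources can go?

**P2).** What resources are needed to fit $\mathbf y$ better than OLS does?

Since $\mathbf y$ is arbitrary, these are also the basic average-case questions about sparse approximation.

### A. Fitting noise: Prior art

Residual ratio thresholding was developed further in [2]. We do not use the bounds of [1], [2].

Sparse approximation is hard for worst-case matrices under complexity assumptions [3]–[5]. These results do not apply to Gaussian matrices. Counting subspaces gives a lower bound on the residual of the best subset [6]. For Gaussian matrices, Nakanishi-Ohno et al. [7] analysed exhaustive search by the replica method and compared it with practical algorithms. They found that greedy pursuit does well but leaves a gap. When $k\log p$ is of order $n$, greedy encoding attains the Gaussian rate-distortion function [8]. The gap studied here appears when $k$ is of order $n$, the range used in [1].

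Sharp algorithmic thresholds for other random optimization problems are known for stable algorithms [9], [10] and for online algorithms [11]. The algorithms considered here need be neither. Memory and communication lower bounds are known for estimating or detecting a planted signal [12], [13]. Here nothing is planted, and an algorithm may aim at any of exponentially many good supports. We know of no earlier proof that the gap between greedy pursuit and the best subset is unavoidable for a general class of algorithms.

### B. Contribution of this article

We solve P1 and P2, to first order in the exponent, for every budget from that of OLS to that of storing the whole matrix (Theorems 1 and 2). At $k=n/2$, the best subset has exponent $1$ and OLS has exponent $\log2$. OLS costs $n$, and improving its exponent by any fixed amount costs at least $n(p/n)^{\log2}$.

The main new tool is a counting theorem that holds simultaneously for all sub-dictionaries of a Gaussian matrix (Theorem 3). Its proof combines Maurey's sampling lemma [16], ridge leverage scores [19] and a high-moment argument in the spirit of [15]. We also use the density-restoring partitions of Göös, Pitassi and Watson [14] and the spread lemma of Frankston, Kahn, Narayanan and Park [17].

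### C. Notations used

Logarithms are natural and $\|\cdot\|$ is the Euclidean or operator norm. Put $L=\log(p/n)$, and let $\Lambda$ be the least power of two that is at least $\log p$. Throughout, $n\to\infty$ and
$$k/n\to\kappa\in(0,1),\qquad \log\log p=o(\log n),\qquad \log\log p=o(L).\tag{1}$$
So $n$ and $p/n$ both exceed every power of $\log p$. This includes $p=n^c$ for each $c>1$.

We condition on $\mathbf y$ and take $\|\mathbf y\|=1$. Constants $C,c>0$ depend only on $\kappa$ and may change between lines. Inequalities are asserted for large $n$. The vector $\boldsymbol\beta_F$ equals $\boldsymbol\beta$ on $F$ and zero elsewhere. The Beta law is denoted by $\mathbb B(\cdot,\cdot)$. We often use $\binom pm\le p^m/m!\le e^{mL+n}$.

### D. Organization of this article

Section II collects Gaussian estimates and Section III defines the algorithms. Section IV states the main results, and Section V gives the two tools behind them. Section VI returns to the calibration of residual ratios. The proofs are in the appendices.

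## II. Qualifiers for Gaussian Matrices

A restricted isometry property is not available at sparsity $\kappa n$ when $p/n\to\infty$. The following weaker estimates suffice.

**Lemma 1.**

a) If $\mathbf g\sim\mathcal N(\boldsymbol\mu,s^2\mathbf I_n/n)$, then $\mathbb P(\|\mathbf g\|\le t)\le(2t/s)^n$.

b) Let $T,J$ be fixed disjoint sets of sizes $j$ and $m\ge1$, with $j+m<n$. Given $\mathbf X_T$, the ratio $\rho(T\cup J)^2/\rho(T)^2$ has law $\mathbb B(\frac{n-j-m}2,\frac m2)$, and
$$\mathbb P\Big(\big(\rho(T)/\rho(T\cup J)\big)^{n-j-m}\ge z\ \Big|\ \mathbf X_T\Big)\le2^n/z .$$

c) There are a power of two $V\le p^C$ and an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ on which
$$\|\mathbf{Xu}\|\le\tfrac\Lambda8\|\mathbf u\|\quad\text{for all $2n$-sparse }\mathbf u,\tag{2}$$
$$\|\mathbf{Xu}\|\ge\|\mathbf u\|/V\quad\text{for all $k$-sparse }\mathbf u,\tag{3}$$
$$\rho(T)^{-(n-|T|)}\le e^{|T|L+3n}\ \text{ and }\ \rho(T)\ge1/V\quad\text{for all }|T|\le k.\tag{4}$$

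*Proof:* Appendix A.

## III. Sweeping Pursuits

The incremental greedy pursuits of [1] never remove a column and choose each new column from the current residual. We drop both requirements. We limit only the information carried from one column to the next.

**Definition 1.** An *item* is either a word from $[p]$ or an exact copy $(i,\mathbf x_i)$ of a column. A *token* is a list of $m$ items. A *sweeping pursuit* makes $S$ sweeps, as follows.

- In each sweep the token visits columns $1,\dots,p$ in order. The token leaving column $p$ starts the next sweep. The first token consists of fixed words.
- At column $i$ the token is replaced by an arbitrary Borel function of $\mathbf y$, a random seed, $\mathbf x_i$, and all tokens that have so far arrived at column $i$. A copied column must be $\mathbf x_i$ or must have appeared in one of those tokens.
- The output $\hat T$, of size at most $k$, is a Borel function of $\mathbf y$, the seed and the tokens that have left column $p$.

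The *cost* is $M=mS$.

Computation is free, each column has unlimited private storage, and a whole real column counts as one item. The following are examples.

| Algorithm | Cost |
|---|---|
| Orthogonal matching pursuit and OLS (the token holds the last winner and the best current candidate) | $2k$ |
| Subspace pursuit, CoSaMP, iterative hard thresholding | $O(k)$ per iteration |
| Forward-backward selection, best-swap search, LASSO homotopy | $O(1)$ per move |
| Message passing and proximal gradient methods, at polylogarithmic precision | $n\Lambda^{O(1)}$ per iteration |
| Methods that form $\mathbf{XDX}^{\mathsf T}$ with $\mathbf D$ diagonal, at the same precision | $n^2\Lambda^{O(1)}$ per iteration |
| Any streaming algorithm with $b$ bits of memory and $S$ passes over the columns | at most $bS$ |

## IV. The Smallest Attainable Residual

Let $2k\le M\le p$ and suppose that $\log(M/n)/L\to a\in[0,1]$. Define
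$$G=\log\frac1{1-\kappa},\qquad E(\kappa,a)=\max\Big\{G,\ \frac{a\kappa}{1-\kappa}\Big\}.$$

**Theorem 1.** For every $\delta>0$ and every sequence of sweeping pursuits of cost at most $M$,
$$\mathbb P\Big(\rho(\hat T)\le(p/n)^{-E(\kappa,a)-\delta}\Big)\to0 .$$

*Proof:* Appendix B.

Recall that OLS repeatedly adds the column that minimizes the next residual.

**Theorem 2.** The following limits hold in probability.

a) The support $\hat T$ found by $k$ steps of OLS satisfies $L^{-1}\log(1/\rho(\hat T))\to G$.

b) If $a>0$, the best $k$-subset $\hat T$ of the first $M$ columns satisfies $L^{-1}\log(1/\rho(\hat T))\to a\kappa/(1-\kappa)$.

*Proof:* Appendix C.

Both procedures cost at most $M$, so $E(\kappa,a)$ is the optimal exponent. Taking $M=p$ gives the exponent $\kappa/(1-\kappa)$ of the unrestricted best subset.

*Remark 1.* The optimal exponent does not change with the budget until $a$ reaches
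$$a_*(\kappa)=\frac{1-\kappa}{\kappa}\log\frac1{1-\kappa}\in(0,1).$$
For example, let $p=n^4$ and $k=n/2$. The best subset leaves the residual $n^{-3+o(1)}$. OLS leaves $n^{-3\log2+o(1)}\approx n^{-2.08}$. No algorithm of cost $n^{3.07}$ has a better exponent than OLS. This covers $n^2$ iterations of message passing, or $n$ iterations of a method that forms $\mathbf{XDX}^{\mathsf T}$.

## V. Exposed Columns and Sub-dictionaries

The first tool shows that an algorithm of small cost knows little about the columns outside a small set.

In a *blackboard protocol*, the columns are partitioned among players. At each step, a player determined by the board writes one of at most $2p$ symbols, chosen as a function of the board and its own columns. A symbol may name one of that player's columns, which is then copied to the board. The protocol is *quantized* if every decision depends on each column only through its cell in a fixed finite partition of $\mathbb R^n$.

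**Lemma 2.** For a deterministic quantized protocol with $\tau$ steps, there are random sets $\emptyset=F_0\subseteq\dots\subseteq F_\tau$ and $\sigma$-fields $\mathcal F_t$ with these properties.

a) $F_t$ and $\mathbf X_{F_t}$ are $\mathcal F_t$-measurable. The set $F_t$ contains all columns copied by step $t$, and $F_t\setminus F_{t-1}$ belongs to one player.

b) Given $\mathcal F_t$, for every $J$ disjoint from $F_t$, the law of $\mathbf X_J$ has density at most $e^{|J|}$ with respect to its unconditional law.

c) $\mathbb P\big(|F_\tau|>\tau(1+\log(8p))+2n\big)\le e^{-n}$.

*Proof:* Appendix D.

The exposed columns have been selected, and they may be far from Gaussian. An algorithm might hope to select them so that exponentially many supports all fit as well as a greedy one, and then search among those supports. The second tool rules this out. Call a family of sets *hereditary* if it is closed under taking subsets.

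**Theorem 3.** Fix a hereditary family $\mathcal D$ of subsets of $[p]$ and an integer $N\in[n,p]$. On $\mathcal E$, outside an event of probability at most $e^{-n}$, the following holds for all $F\subseteq[p]$ with $|F|\le N$, all $j\le k$ and all powers of two $\varepsilon\in[1/V,1]$. If
$$\mathcal A(F,j,\varepsilon)=\{T\in\mathcal D:\ T\subseteq F,\ |T|=j,\ \rho(T)\le\varepsilon\}$$
is nonempty, then there are $T_0\in\mathcal D$ with $T_0\subseteq F$ and $|T_0|\le j$, and a number $\varepsilon_0\ge\max\{\varepsilon,\rho(T_0)\}$, such that
$$|\mathcal A(F,j,\varepsilon)|\le e^{o(nL)}\Big(\frac Nn\Big)^{j-|T_0|}\Big(\frac\varepsilon{\varepsilon_0}\Big)^{n-j}.\tag{5}$$
The term $o(nL)$ depends only on $n,p,\kappa$.

*Proof:* Appendix E.

Up to the factor $e^{o(nL)}$, the right side of (5) is the expected number of good ways to complete one core of residual $\varepsilon_0$ using $N$ unselected Gaussian columns. So selection can supply a good core, but it cannot also improve the completions of that core.

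## VI. Comparison with Noise-Assisted Training

Let $\rho_{\rm tr}$ be the relative residual after $k$ steps of OLS on independently simulated Gaussian noise and a Gaussian matrix of the same size. This is a cumulative version of the training statistic of [1]. Theorems 1 and 2 show exactly when it is valid for other algorithms.

**Corollary 1.** If $a\le a_*(\kappa)$, then $\mathbb P(\rho(\hat T)\ge\rho_{\rm tr}^{1+\delta})\to1$ for every $\delta>0$ and all sweeping pursuits of cost at most $M$. If $a>a_*(\kappa)$, there are such a pursuit and a $\delta>0$ for which this probability tends to zero.

One training run of OLS therefore calibrates a test against pure noise for every algorithm below the critical budget. The test needs neither the noise law nor a description of the algorithm.

## VII. Conclusion and Future Research

For Gaussian dictionaries, the trade-off between resources and the exponent of sparse approximation has two optimal strategies. They are OLS below $a_*(\kappa)$ and exhaustive search on a sub-dictionary above it.

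The result has three limits. It determines the residual only up to a factor $(p/n)^{o(1)}$. It concerns the product of the residual ratios, not each ratio separately. It is also not a lower bound for all polynomial-time algorithms, since an algorithm that loads the whole matrix has cost $p$. Whether a polynomial-time algorithm of that cost can exceed the exponent $G$ is left open.

## Appendix A: Proof of Lemma 1

a) The density is at most $(n/2\pi s^2)^{n/2}$, and a ball of radius $t$ has volume at most $(2\pi et^2/n)^{n/2}$.

b) After projection onto the orthogonal complement of $\mathbf X_T$, the columns in $J$ span a uniformly random $m$-dimensional subspace of an $(n-j)$-dimensional space. This gives the Beta law.

The law $\mathbb B(\alpha,\alpha')$ stochastically dominates $\mathbb B(\alpha,\alpha'+1)$. The latter has density $A\alpha u^{\alpha-1}(1-u)^{\alpha'}$ for a normalizing constant $A$. Its distribution function is at most $Au^\alpha$, and at $u=1/2$ it is at least $A2^{-\alpha-\alpha'}$. Hence $A\le2^{\alpha+\alpha'}\le2^n$, which proves the tail bound.

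c) The singular values of $m$ fixed columns lie within $\sqrt{m/n}+t$ of $1$, except with probability $2e^{-nt^2/2}$ [18]. Take $m=2n$ and $t=3\sqrt{\log p}$. A union bound gives (2).

For (3), take a $t$-net of the $k$-sparse unit vectors, support by support, with at most $(3p/t)^k$ points. By a), all net points satisfy $\|\mathbf{Xu}\|\ge\Lambda t$, except with probability $(3p/t)^k(2\Lambda t)^n$. This tends to zero for $t=p^{-C}$ with $C$ large. Then (2) gives $\|\mathbf{Xu}\|\ge t$ for all $k$-sparse unit vectors.

Finally, (4) follows from b) with $T=\emptyset$ and a union bound, after increasing $V$ if necessary. ∎

## Appendix B: Proof of Theorem 1

### A. Reduction to a blackboard protocol

Condition on the seed, and enlarge the output so that $|\hat T|=k$. For each of the finitely many histories of words and indices, each decision is a finite-valued Borel function of the columns available to it. Such functions can be approximated in Gaussian measure by functions of the cells of a fine finite partition. We may therefore assume that the pursuit is quantized, at the price of changing its output with probability $o(1)$.

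Fix a small $\eta>0$, and put $h=\lceil\eta n\rceil$ and $R=\lceil1/\eta\rceil$. Consider a fixed division of $[p]$ into $R$ consecutive, possibly empty, intervals. Let $\mathcal D$ consist of the sets with at most $h$ elements in each interval. This family is hereditary.

Give each interval to one player. In every sweep, each player processes its interval and writes the outgoing token on the board, item by item. A copied column in that token is either the player's own or already on the board. At the end, the owners copy the columns of $\hat T$ to the board. This is a protocol with $\tau\le RM+k$ steps.

Apply Lemma 2. Then $\hat T\subseteq F_\tau$, and outside an event of probability $e^{-n}$,
$$|F_\tau|\le N:=\min\{p,\lceil\tau(1+\log(8p))+2n\rceil\}.$$
By (1), $\log(N/n)\le(a+o(1))L$.

### B. Adding unexposed columns

Fix $t$, $j$, $m\ge1$ with $j+m\le k$, and a power of two $\varepsilon\in[1/V,1]$. The family $\mathcal A=\mathcal A(F_t,j,\varepsilon)$ is $\mathcal F_t$-measurable. We claim that, except with probability $e^{-n}$,
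$$\Big(\frac{\rho(T')}{\rho(T'\cup J)}\Big)^{n-j-m}\le|\mathcal A|\,e^{mL+4n}\tag{6}$$
for all $T'\in\mathcal A$ and all $J\subseteq[p]\setminus F_t$ of size $m$. There are at most $|\mathcal A|e^{mL+n}$ such pairs. By Lemmas 1b) and 2b), each violates (6) with conditional probability at most $e^m2^n/(|\mathcal A|e^{mL+4n})$. This proves the claim.

There are at most $(p+1)^R$ divisions, and $p^{O(1)}$ choices of $(t,j,m,\varepsilon)$ for each. Also $n/\log p\to\infty$. So, with probability tending to one, $\mathcal E$ holds, and the bound on $|F_\tau|$, inequality (6) and the conclusion of Theorem 3 hold for *all* divisions.

Work on this event, and choose a division for which $\hat T\in\mathcal D$. One exists because $k\le Rh$.

### C. A recursion for the exponent

Write $x(T)=L^{-1}\log(1/\rho(T))$. Let $T\in\mathcal D$ satisfy $T\subseteq F_\tau$ and $|T|\ge h$. Take the last $t$ for which $m:=|T\setminus F_t|\ge h$. One step exposes at most $h$ elements of $T$, so $m<2h$.

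Put $T'=T\cap F_t$ and $j=|T'|$. Choose the power of two $\varepsilon$ with $\varepsilon/2<\rho(T')\le\varepsilon$. It lies in $[1/V,1]$ by (4). Combining (5) and (6), we find $T_0\in\mathcal D$ with $T_0\subseteq F_t$ and $|T_0|\le j$, and $\varepsilon_0\ge\max\{\varepsilon,\rho(T_0)\}$, such that
$$\Big(\frac\varepsilon{\rho(T)}\Big)^{n-|T|}\le e^{(m+a(j-|T_0|))L+o(nL)}\Big(\frac\varepsilon{\varepsilon_0}\Big)^{n-j}.$$
Since $\varepsilon\le\varepsilon_0$, the last exponent may be lowered to $n-|T|$. Then $\varepsilon$ cancels. With $d=|T|-|T_0|\ge h$, we obtain
$$x(T)\le x(T_0)+\frac{\min\{d,\ ad+2h\}}{n-|T|}+o(1).\tag{7}$$

Put $u=\log\frac{n-|T_0|}{n-|T|}$, so that $d/(n-|T|)=e^u-1$. There are two cases.

- If $d\le\sqrt\eta\,n$, then $u\le C\sqrt\eta$. The fraction in (7) is at most $(1+C\sqrt\eta)u$.
- If $d>\sqrt\eta\,n$, the fraction is at most $(a+3\sqrt\eta)(e^u-1)$. The function $(e^u-1)/u$ is increasing, $u\le G+o(1)$, and $e^G-1=\kappa/(1-\kappa)$.

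In both cases,
$$x(T)\le x(T_0)+u\big(E(\kappa,a)/G+C\sqrt\eta\big)+o(1).$$

Start from $\hat T$ and iterate until fewer than $h$ columns remain. This takes at most $1/\eta$ steps, and the values of $u$ sum to at most $G+o(1)$. By (4), the final set has $x\le C\eta+o(1)$. Therefore
$$x(\hat T)\le E(\kappa,a)+C\sqrt\eta+o(1).$$
Choosing $\eta$ with $C\sqrt\eta<\delta$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

### A. OLS

Let $\lambda=L-2\log\log p$. Fix $T$ with $|T|=j<k$, and put $\alpha=(n-j-1)/2$. Given $\mathbf X_T$, the gains
$$(n-j-1)\log\frac{\rho(T)}{\rho(T\cup\{i\})},\qquad i\notin T,$$
are independent. By Lemma 1b), each has density
$$\frac{e^{-s}(1-e^{-s/\alpha})^{-1/2}}{\alpha\,\mathrm B(\alpha,1/2)}\ge\frac{c\,e^{-s}}{\sqrt s},$$
where $\mathrm B$ is the beta function. So each gain exceeds $\lambda$ with probability at least $c(n/p)(\log p)^{3/2}$. The probability that none does is at most $\exp(-cn(\log p)^{3/2})$.

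There are at most $(p+1)^k$ sets $T$. With probability tending to one, every one of them can therefore be extended with gain at least $\lambda$. On this event OLS satisfies
$$\log\frac1{\rho(\hat T)}\ge\lambda\sum_{j=1}^k\frac1{n-j}=(G+o(1))L .$$
The reverse inequality is Theorem 1 with $a=0$.

### B. Exhaustive search

Put $L'=\log(M/n)=(a+o(1))L$. The upper bound on the exponent is (4) applied to the first $M$ columns. For the lower bound we use the following result.

*Spread lemma* [17, Theorem 1.6]. There is an absolute constant $K_0$ with this property. Suppose that a random $k$-subset of a set of size $Q$ contains each fixed set $J$ with probability at most $\pi^{|J|}$. Then a uniformly random subset of size at least $K_0\pi Q\log k$ contains one of its possible values, with probability tending to one as $k\to\infty$.

Rotate so that $\mathbf y=\mathbf e_1$. With probability tending to one, at least $M/10$ of the first $M$ columns have first entry at least $1/\sqrt n$. Their remaining parts are independent with law $\gamma=\mathcal N(\mathbf 0,\mathbf I_{n-1}/n)$.

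Fix $\xi\in(0,1/2)$ and define $\varepsilon$ by $\varepsilon^{-(n-k)}=e^{(1-2\xi)kL'}$. It suffices to find $k$ of these parts, forming a matrix $\mathbf Z$, and a vector $\boldsymbol\beta\in[1,2]^k$ with
$$\|\mathbf Z\boldsymbol\beta\|\le2\varepsilon\|\boldsymbol\beta\|.\tag{8}$$
Indeed, the same combination of the full columns has first entry at least $k/\sqrt n$, so their support has $\rho\le C\varepsilon$.

Define an auxiliary law for $\mathbf Z$. Draw $\boldsymbol\beta$ uniformly from $[1,2]^k$, and put $\boldsymbol\theta=\boldsymbol\beta/\|\boldsymbol\beta\|$. Then draw $\mathbf Z$ from $\gamma^{\otimes k}$ conditioned on $\|\mathbf Z\boldsymbol\theta\|\le\varepsilon$. The conditioning event has a probability $s\ge(c\varepsilon)^{n-1}$ that does not depend on $\boldsymbol\theta$. We bound the density of $\mathbf Z_J$ with respect to $\gamma^{\otimes J}$.

*Sets with $|J|\le(1-\xi)k$.* The Gaussian measure of a ball is largest when it is centred. Dilating a centred ball by $t\ge1$ multiplies its measure by at most $t^{n-1}$. Hence, given $\boldsymbol\beta$, the density is at most
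$$\|\boldsymbol\theta_{J^c}\|^{-(n-1)}\le\Big(1+\frac{4|J|}{\xi k}\Big)^{n/2}\le e^{C|J|/\xi}.$$

*Sets with $|J|>(1-\xi)k$.* The restriction of $\mathbf Z$ to $\boldsymbol\theta^\perp$ is unconditioned. By [18], with probability tending to one, $\mathbf Z$ has at most one singular value below a constant $c$. For such a matrix, all $\boldsymbol\beta\in[1,2]^k$ with $\|\mathbf Z\boldsymbol\beta\|\le\varepsilon\|\boldsymbol\beta\|$ lie within $C\sqrt k\,\varepsilon$ of one line. They have volume at most $C^n\varepsilon^{k-1}$. On this event, the joint density of $\mathbf Z$ is at most
$$C^n\varepsilon^{k-1}/s\le C^ne^{(1-2\xi)kL'}.$$

Condition on this event, which at most doubles all densities. A bound on the joint density also bounds each marginal, and $1-2\xi\le(1-\xi)^2$. Thus, for every nonempty $J$, the marginal density is at most $A^{|J|}$, where $A=C_\xi e^{(1-\xi)L'}$.

Now partition $\mathbb R^{n-1}$ into $Q$ cells of equal $\gamma$-measure, using products of quantile intervals. Let $Q\to\infty$ with $n$ fixed. With probability tending to one, the columns of $\mathbf Z$ fall in distinct cells of diameter at most $\varepsilon/\sqrt k$. Condition on this too. Any points chosen one from each of these cells satisfy (8).

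The resulting random set of cells satisfies the hypothesis of the spread lemma with $\pi=2kA/Q$. For large $Q$, the cells of $\lfloor M/10\rfloor$ independent points are distinct with probability close to one, and they then form a uniformly random subset. By (1), $2K_0kA\log k=o(M)$. So (8) has a solution with probability tending to one. Let $\xi\downarrow0$. ∎

## Appendix D: Proof of Lemma 2

This adapts the density-restoring partition of [14]. Let $\omega_i$ be the cell of $\mathbf x_i$, and let $\nu$ denote the product law of any collection of cells. Discard cells of measure zero.

We refine the protocol into a finite tree. Each node is an event in the cells that is a product over the players. It carries a set $F$ on which the cells have fixed values $\sigma_F$. After every step we maintain
$$\mathbb P(\omega_J=\sigma\mid\text{node})\le e^{|J|}\nu(\sigma)\quad\text{for all }J\subseteq[p]\setminus F\text{ and all }\sigma.\tag{9}$$
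By the product structure, it suffices to maintain (9) for each player separately. A step splits only the speaker's factor, in three stages.

1. Split according to the symbol written.
2. If a column outside $F$ is copied, split according to its cell and add it to $F$.
3. Let $B_1$ be the current event. While $B_r$ is nonempty, choose an inclusion-maximal set $J_r$ of the speaker's columns outside $F$ for which some $\sigma_r$ satisfies $\mathbb P(\omega_{J_r}=\sigma_r\mid B_r)\ge e^{|J_r|}\nu(\sigma_r)$. The empty set qualifies. Make $B_r\cap\{\omega_{J_r}=\sigma_r\}$ a child with fixed set $F\cup J_r$, and let $B_{r+1}$ be the rest of $B_r$.

Each child satisfies (9), since a violation would allow $J_r$ to be enlarged.

Let $\mathcal F_t$ be generated by the node after step $t$ and the exact values of its fixed columns. Part a) follows from the construction. Given all cells, the columns are independent and Gaussian conditioned on their cells. So, given the node, the fixed columns are independent of the others, and (9) gives b).

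For c), put $\Delta=\log\big(\nu(\sigma_F)/\mathbb P(\text{node})\big)\ge0$. Let $U$ count the columns fixed so far in stage 3. We bound the conditional mean of the factor by which $e^{(\Delta+U)/2}$ changes.

- In stage 1 it is $\sum\sqrt{\mathbb P(\text{symbol}\mid\text{node})}\le\sqrt{2p}$.
- In stage 2 it is $\sum_\sigma\sqrt{\nu(\sigma)\,\mathbb P(\sigma\mid\text{node})}\le1$.
- In stage 3, put $u_r=\mathbb P(B_r\mid B_1)$. On child $r$, the quantity $\Delta+U$ increases by at most $\log(1/u_r)$. The mean factor is at most $\sum_r(u_r-u_{r+1})u_r^{-1/2}\le\int_0^1u^{-1/2}du=2$.

Therefore $\mathbb Ee^{U/2}\le(8p)^{\tau/2}$ at the end. Since $|F_\tau|\le\tau+U$, Markov's inequality gives c). ∎

## Appendix E: Proof of Theorem 3

The proof rests on a dichotomy. If the coefficient vectors of the good supports contain many nearly independent directions, a high moment bounds their number. If they do not, they form few clusters outside a small set of coordinates. We begin with the second alternative.

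### A. Sparse vectors near a subspace

**Lemma 3.** Consider a family of $2n$-sparse vectors with at most $p$ coordinates and norm at most $r$. Suppose that all lie within $r/100$ of a subspace of dimension at most $K$. After deleting at most $5K\Lambda^2$ coordinates, the family can be covered by $e^{Cn/\Lambda}$ balls of radius $r/4$.

*Proof.* Let the columns of $\mathbf A$ be an orthonormal basis of the subspace, and let $\mathbf a_i^{\mathsf T}$ be its rows. For a set $D$ of rows, with submatrix $\mathbf A_D$, put $\mathbf S_D=\frac1{100}\mathbf I+\mathbf A_D^{\mathsf T}\mathbf A_D$.

Starting with all rows, repeatedly delete a row with $\mathbf a_i^{\mathsf T}\mathbf S_D^{-1}\mathbf a_i>\Lambda^{-2}$. Each deletion multiplies $\det\mathbf S_D$ by at most $1-\Lambda^{-2}$. The determinant can fall by a factor of at most $101^K$ in total. So there are at most $5K\Lambda^2$ deletions.

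For the final $D$, let $\boldsymbol\Pi=\mathbf A_D\mathbf S_D^{-1}\mathbf A_D^{\mathsf T}$. Then $\mathbf 0\preceq\boldsymbol\Pi\preceq\mathbf I$, and
$$\|\boldsymbol\Pi\mathbf e_i\|^2\le\Pi_{ii}\le\Lambda^{-2},\qquad\|(\mathbf I-\boldsymbol\Pi)\mathbf A_D\|\le\sup_{s\ge0}\frac{s}{1+100s^2}=\frac1{20}.$$
Each member of the family is $\mathbf u=\mathbf{Ac}+\mathbf z$ with $\|\mathbf c\|\le r$ and $\|\mathbf z\|\le r/100$. Hence $\|\mathbf u_D-\boldsymbol\Pi\mathbf u_D\|\le0.06r$.

Since $\|\mathbf u_D\|_1\le\sqrt{2n}\,r$, the vector $\boldsymbol\Pi\mathbf u_D$ is a convex combination of the points $\pm\sqrt{2n}\,r\,\boldsymbol\Pi\mathbf e_i$. Following Maurey [16], average $t=\lceil200n/\Lambda^2\rceil$ independent draws from this combination. The mean squared error is at most $2nr^2/(\Lambda^2t)\le r^2/100$. So $\mathbf u_D$ is within $0.16r$ of one of at most $(2p)^t\le e^{Cn/\Lambda}$ averages. ∎

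### B. Grids and weights

A *scale* is a power of two in $[1/V,pV]$. Given $j$, let $\mathcal G(F,\varepsilon)$ consist of the vectors $\boldsymbol\beta\in(\varepsilon/\sqrt n)\mathbb Z^p$ with $\|\boldsymbol\beta\|\le V$ whose support lies in $F$, belongs to $\mathcal D$, and has size at most $j$. Put
$$\mathcal S(F,\varepsilon)=\{\boldsymbol\beta\in\mathcal G(F,\varepsilon):\|\mathbf y-\mathbf X\boldsymbol\beta\|\le\Lambda\varepsilon\}.$$
Give $\boldsymbol\beta$ the weight $(n/N)^{|\mathrm{supp}\,\boldsymbol\beta|}$, and write $W(\cdot)$ for the total weight of a family.

Let $[\boldsymbol\beta]_\varepsilon$ round each entry towards zero to a multiple of $\varepsilon/\sqrt n$. Rounding does not increase the support or the norm, and it moves an $n$-sparse vector by at most $\varepsilon$. We need two counts. Both use $\sum_i\binom Ni(n/N)^i\le e^n$.

First, on $\mathcal E$, send each $T\in\mathcal A(F,j,\varepsilon)$ to its rounded least squares coefficient vector. By (2) and (3), this vector lies in $\mathcal S(F,\varepsilon)$, and its support is contained in $T$. Hence
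$$|\mathcal A(F,j,\varepsilon)|\,(n/N)^j\le e^nW(\mathcal S(F,\varepsilon)).\tag{10}$$

Second, for powers of two $\varepsilon'\ge\varepsilon$ and any $\mathbf b$,
$$W\big(\{\boldsymbol\beta\in\mathcal G(F,\varepsilon):[\boldsymbol\beta]_{\varepsilon'}=\mathbf b\}\big)\le e^n(2\varepsilon'/\varepsilon)^jW(\{\mathbf b\}).\tag{11}$$
Indeed, the support of $\boldsymbol\beta$ contains that of $\mathbf b$, and each nonzero entry has at most $2\varepsilon'/\varepsilon$ possible values.

### C. A moment bound for all sub-dictionaries

A *configuration* consists of $j\le k$, sets $F'\subseteq F$ with $|F|\le N$, scales $\varepsilon\le r$, and a vector $\mathbf v\in\mathcal G(F\setminus F',\varepsilon)$. For a configuration, define
$$K=\lceil\Lambda^2(1+|F|/n)\rceil,\qquad\varepsilon'=\Lambda r,\qquad\mathbf u(\boldsymbol\beta)=\boldsymbol\beta_{F\setminus F'}-\mathbf v .$$
Let $\mathcal C$ consist of those $\boldsymbol\beta\in\mathcal G(F,\varepsilon)$ for which $\|\mathbf u(\boldsymbol\beta)\|\le r$ and the rounded vector $\mathbf b=[\boldsymbol\beta]_{\varepsilon'}$ satisfies
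$$\|\mathbf y-\mathbf{Xv}-\mathbf{Xb}_{F'}\|\le\Lambda\varepsilon'/2.\tag{12}$$
Let $\mathcal B$ be the set of these rounded vectors. Both families depend on $\mathbf X$ only through $\mathbf X_{F'}$ and $\mathbf{Xv}$.

Call $(\boldsymbol\beta^1,\dots,\boldsymbol\beta^K)\in\mathcal C^K$ *free* if each $\mathbf u^i=\mathbf u(\boldsymbol\beta^i)$ is farther than $r/100$ from $\mathrm{span}(\mathbf v,\mathbf u^1,\dots,\mathbf u^{i-1})$. Give a tuple the product of the weights of its members. Let $Y$ be the total weight of the free tuples whose members all lie in $\mathcal S(F,\varepsilon)$.

For a fixed free tuple, condition on $\mathbf X_{F'}$, $\mathbf{Xv}$ and $\mathbf{Xu}^1,\dots,\mathbf{Xu}^{i-1}$. Then $\mathbf X\boldsymbol\beta^i$ is Gaussian with covariance $s^2\mathbf I_n/n$ for some $s>r/100$. Applying Lemma 1a) $K$ times gives
$$\mathbb E[Y\mid\mathbf X_{F'},\mathbf{Xv}]\le\big(W(\mathcal C)(200\Lambda\varepsilon/r)^n\big)^K .$$
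So, except with probability $e^{-2Kn}$,
$$Y^{1/K}\le e^{2n}\,W(\mathcal C)\,(200\Lambda\varepsilon/r)^n.\tag{13}$$

There are at most $p^{C(n+f)}\le e^{Kn}$ configurations with $|F|=f$. Thus (13) holds for all configurations, except with probability $\sum_fe^{-\Lambda^2(n+f)}\le e^{-n}$. From now on assume this and $\mathcal E$. The rest of the proof is deterministic.

### D. Passing to a smaller sub-dictionary

**Claim.** Let $|F|\le N$, let $\varepsilon$ be a scale, and suppose that $\mathcal S(F,\varepsilon)\ne\emptyset$. Then there are

- a power of two $\varepsilon'$ with $\varepsilon\le\varepsilon'\le\Lambda\max\{V,\varepsilon\}$,
- a set $F'\subseteq F$ with $|F'|\le C\Lambda^5(1+|F|/n)$, and
- a family $\mathcal B'\subseteq\mathcal S(F,\varepsilon')$ whose members agree outside $F'$,

such that
$$W(\mathcal S(F,\varepsilon))\le\Lambda^{Cn}(\varepsilon/\varepsilon')^{n-j}\,W(\mathcal B').\tag{14}$$

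*Choosing a configuration.* Start with $\mathcal S'=\mathcal S(F,\varepsilon)$, $F'=\emptyset$, $\mathbf v=\mathbf 0$ and $r=\max\{V,\varepsilon\}$. We maintain $\|\mathbf u(\boldsymbol\beta)\|\le r$ on $\mathcal S'$. Stop if $r=\varepsilon$, or if the following holds.

$(\ast)$ For every subspace $H\subseteq\mathbb R^{F\setminus F'}$ of dimension at most $K$, the members with $\mathrm{dist}(\mathbf u(\boldsymbol\beta),H)>r/100$ carry at least half the weight of $\mathcal S'$.

Otherwise, some $H$ is within $r/100$ of members carrying half the weight. Apply Lemma 3 to their vectors $\mathbf u(\boldsymbol\beta)$. Add the deleted coordinates to $F'$, and keep only the members in the heaviest ball. Replace $\mathbf v$ by the restriction of one kept member to the new $F\setminus F'$. The invariant now holds with $r/2$ in place of $r$, so halve $r$ and repeat.

There are at most $C\Lambda$ halvings. At the end,
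$$|F'|\le CK\Lambda^3,\qquad W(\mathcal S')\ge e^{-Cn}W(\mathcal S(F,\varepsilon)).\tag{15}$$

*Comparing the two scales.* For $\boldsymbol\beta\in\mathcal S'$, inequality (2) bounds the left side of (12) by $\Lambda\varepsilon+\frac\Lambda8(r+\varepsilon')\le\Lambda\varepsilon'/2$. Hence $\mathcal S'\subseteq\mathcal C$.

Every $\mathbf b\in\mathcal B$ has $\|\mathbf b_{F\setminus F'}-\mathbf v\|\le r+\varepsilon'\le2\varepsilon'$. So (2) and (12) give $\|\mathbf y-\mathbf{Xb}\|\le\Lambda\varepsilon'$, and $\mathcal B\subseteq\mathcal S(F,\varepsilon')$.

If $(\ast)$ holds, choosing the members of a free tuple one at a time from $\mathcal S'$ gives $Y\ge(W(\mathcal S')/2)^K$. Then (13) yields
$$W(\mathcal S')\le\Lambda^{Cn}(\varepsilon/\varepsilon')^nW(\mathcal C).$$
If instead $r=\varepsilon$, the same inequality holds because $\varepsilon/\varepsilon'=1/\Lambda$ and $\mathcal S'\subseteq\mathcal C$. In both cases (11) gives
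$$W(\mathcal S')\le\Lambda^{Cn}(\varepsilon/\varepsilon')^{n-j}W(\mathcal B).\tag{16}$$

*Fixing the part outside $F'$.* We show that $\mathbf b_{F\setminus F'}$ takes at most $e^{Cn}$ values on $\mathcal B$. Write $\mathbf b=[\boldsymbol\beta]_{\varepsilon'}$ with $\|\mathbf u(\boldsymbol\beta)\|\le r$.

At most $n/\Lambda^2$ coordinates have $|u_i(\boldsymbol\beta)|\ge\varepsilon'/\sqrt n$. Their positions and their entries in $\mathbf b$ can be chosen in at most $p^{Cn/\Lambda^2}\le e^n$ ways. On every other coordinate of $F\setminus F'$, we have $b_i=0$ if $v_i=0$, and $b_i$ has at most three possible values if $v_i\ne0$. Since $\mathbf v$ is $n$-sparse, the count follows.

Let $\mathcal B'$ be the heaviest class of $\mathcal B$ with a common value outside $F'$. With (15) and (16), this proves the claim.

### E. Iteration

The members of $\mathcal B'$ are supported on the union $F_{\rm new}\subseteq F$ of $F'$ and their common support outside $F'$. So $\mathcal B'\subseteq\mathcal S(F_{\rm new},\varepsilon')$, and the claim can be applied again. If $|F|>2n$, then (1) gives
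$$|F_{\rm new}|\le n+|F|/\sqrt n .$$
After at most $C(1+L/\log n)$ applications, the sub-dictionary has size at most $2n$.

Apply the claim once more. Now $|F'|\le C\Lambda^5$, so $\mathcal B'$ has at most $p^{C\Lambda^5}\le e^n$ members. All grid parameters used are at most $V\Lambda^{C(1+L/\log n)}\le pV$, so they are scales.

Let $T_0$ be the support of the heaviest member of the last $\mathcal B'$, and let $\varepsilon_0$ be $\Lambda$ times the last scale. Then $T_0\in\mathcal D$, $T_0\subseteq F$, $|T_0|\le j$ and $\varepsilon_0\ge\max\{\varepsilon,\rho(T_0)\}$. Multiplying the inequalities (14) and using (10), we obtain
$$|\mathcal A(F,j,\varepsilon)|\Big(\frac nN\Big)^j\le\Lambda^{Cn(1+L/\log n)}\Big(\frac\varepsilon{\varepsilon_0}\Big)^{n-j}\Big(\frac nN\Big)^{|T_0|}.$$
By (1), the first factor on the right is $e^{o(nL)}$. This is (5). ∎
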